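\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\Y}{\mathtt{Y}}
\newcommand{\x}{\mathtt{x}}
\newcommand{\y}{\mathtt{y}}
\newcommand{\z}{\mathtt{z}}
\newcommand{\n}{\mathtt{n}}
\newcommand{\rr}{\mathtt{r}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}(F)}
\newcommand{\xd}{\x^\dagger}
\newcommand{\xo}{\x^{(0)}}
\newcommand{\yd}{\y^\delta}
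\newcommand{\ball}{\mathcal{B}_{\rr}(\xd)}
\newcommand{\Tik}{\mathbf{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{A short proof of the convergence rate\\ for Tikhonov regularization with neural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scherzer, Vu and Yan showed that Tikhonov regularization of a nonlinear operator equation retains the rate $\mathcal{O}(\sqrt\delta)$ when the operator is replaced by a suitable neural operator. We give a short proof that quotes no approximation theorem for networks, no form of the Stone--Weierstrass theorem and no result of regularization theory. The neural operator is built from finitely many input-output pairs. We average the outputs with normalized Gaussian weights, expand the normalization in a geometric series, and replace each exponential by a staircase of sigmoids. The same argument works in Sobolev and in Lebesgue spaces. In the latter case, an example shows that the admissible set of the original statement has to be restricted.
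\end{abstract}

\section{Introduction}
This paper is concerned with the stable solution of a \emph{nonlinear operator equation}
\begin{equation}\label{eq:op}
  F[\x]=\y ,
\end{equation}
in which $F:\D\subseteq\X\to\Y$ maps between real Hilbert spaces and only data $\yd$ with $\norm{\y-\yd}_\Y\le\delta$ are known. Suppose that $F$ is also replaced by a \emph{surrogate} $F_\n$. For a prior guess $\xo$ and $\alpha>0$, the Tikhonov functional then reads
\begin{equation}\label{eq:tik}
  \Tik[\x]:=\norm{F_\n[\x]-\yd}_\Y^2+\alpha\norm{\x-\xo}_\X^2 .
\end{equation}
An element $\x$ of a set $\K$ is an \emph{approximate minimizer over $\K$} with tolerance $\eta>0$ if $\Tik[\x]\le\inf_\K\Tik+\eta$.

Scherzer, Vu and Yan \cite{SVY} take for $F_\n$ a neural operator of DeepONet type \cite{CheChe95,Lu21}. Their main result, \cite[Theorem 6.4]{SVY}, concerns Sobolev spaces $\X$ and has two parts. First, neural operators approximate $F$ uniformly on a ball around a solution, to any accuracy $\ve$. Second, under a source condition and with $\alpha\sim\ve\sim\delta$, $\eta\sim\delta^2$, approximate minimizers converge at the rate $\mathcal{O}(\sqrt\delta)$. A variant for $\X=L^2$ is \cite[Theorem 7.6]{SVY}. For the first part they invoke the universal approximation theorem of Chen and Chen \cite{CheChe95}, and for the second they refer to the proof of \cite[Theorem 2.3]{NeuSch90}.

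The second part is a brief computation, due to Engl, Kunisch and Neubauer \cite{EngKunNeu89} and carried over to surrogates in \cite{NeuSch90,PoeResSch10}. Most of the work lies in the first part. The shortest proofs of it that we know start from the Stone--Weierstrass theorem, as in \cite{DiaSha84,HorStiWhi89}. The closest to ours is that of Ismailov \cite{Ism26}. He applies Stone--Weierstrass to exponentials of linear functionals, obtains point evaluations from the theorems of Riesz and Arzel\`a--Ascoli, passes from functionals to operators by a partition of unity, and uses the density of networks in one and in several variables. For a different architecture with a softmax layer, Yuan and Xia \cite{YuaXia26} combine Stone--Weierstrass with a finite dimensional universal approximation theorem. The elementary arguments of Monico \cite{Mon24} and Sung \cite{Sun26} use three and two hidden layers, respectively, whereas the theorem of \cite{SVY} requires one.

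In our proof a single formula, \eqref{eq:weights}, replaces both the Stone--Weierstrass theorem and the passage from functionals to operators. Its ingredients are classical. Normalized kernel averages go back to Nadaraya, Watson and Shepard \cite{Nad64,Wat64,She68}, and it is familiar from statistical classification that normalized Gaussians are a softmax of affine functions. Exponentials of linear functions are used in \cite{DiaSha84,Ism26}, and sigmoid staircases in \cite{HorStiWhi89}. Our contribution is to link them by a geometric series, after which no density theorem for networks or algebras is needed. The paper is organized as follows:
\begin{enumerate}
  \item \textbf{Error estimate:} Section~\ref{sec:assump} lists the assumptions and carries out the computation of \cite{EngKunNeu89,NeuSch90}, once for both settings.
  \item \textbf{Construction of the surrogate:} Section~\ref{sec:neural} obtains neural functions, functionals and operators from one lemma.
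  \item \textbf{Convergence rates:} Section~\ref{sec:sobolev} completes the proof of \cite[Theorem 6.4]{SVY}. Section~\ref{sec:l2} proves \cite[Theorem 7.6]{SVY} with a corrected admissible set and shows that a correction is necessary.
\end{enumerate}

\section{General assumptions}\label{sec:assump}
\begin{notation}
The sets $\Omega_\X\subseteq\R^m$ and $\Omega_\Y\subseteq\R^n$ are bounded domains, $\X$ is a Hilbert space of functions on $\Omega_\X$, and $\Y=L^2(\Omega_\Y)$. We write $C_b(\Omega_\X)$ for the bounded continuous functions with the supremum norm. This space contains $C(\overline{\Omega_\X})$ isometrically. The relation $a\sim b$ means that $a/b$ stays between two positive constants as $\delta\to0$.
\end{notation}

We fix a solution $\xd$ of \eqref{eq:op} and put $d:=\norm{\xo-\xd}$. The following assumptions, all taken from \cite{SVY}, are in force except in Section~\ref{sec:neural}:
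\begin{itemize}
  \item For some $\rr>2d$, the open ball $\ball$ lies in $\D$, and $F$ is Fr\'echet differentiable there.
  \item With $A:=F'[\xd]$ and some $L_1>0$, we have $\norm{F'[\x]-A}\le L_1\norm{\x-\xd}$ on this ball.
  \item The \emph{source condition} $\xo-\xd=A^*\omega$ holds for some $\omega\in\Y$ with $L_1\norm{\omega}<1$.
\end{itemize}
Put $L_0:=\norm{A}+L_1\rr$. For $\x\in\ball$, the mean value inequality on the segment from $\xd$ to $\x$ gives
\begin{equation}\label{eq:taylor}
  \norm{F[\x]-\y-A(\x-\xd)}\le\tfrac{L_1}{2}\norm{\x-\xd}^2,
  \quad\text{and hence}\quad
  \norm{F[\x]-\y}\le L_0\norm{\x-\xd}.
\end{equation}

\begin{lemma}[Error estimate]\label{le:rate}
Let $\K\subseteq\D$, and let $F_\n:\K\to\Y$ be any map with $\norm{F_\n[\x]-F[\x]}\le\ve$ on $\K\cap\ball$. Let $\z\in\K$ satisfy $h:=\norm{\z-\xd}<\rr$, and suppose that
\begin{equation*}
  \tau:=\frac{(\delta+\ve+L_0h)^2+\eta}{\alpha}+h(2d+h)<\rr(\rr-2d).
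\end{equation*}
Then every approximate minimizer $\x$ over $\K$ with tolerance $\eta$ satisfies
\begin{equation}\label{eq:error}
  (1-L_1\norm{\omega})\,\norm{\x-\xd}^2\le\tau+\alpha\norm{\omega}^2+2(\delta+\ve)\norm{\omega}.
\end{equation}
\end{lemma}
\begin{proof}
Put $R:=\norm{F_\n[\x]-\yd}$. By \eqref{eq:taylor}, $\Tik[\z]\le(\delta+\ve+L_0h)^2+\alpha(d+h)^2$. Thus $\Tik[\x]\le\Tik[\z]+\eta$ yields
\begin{equation*}
  \norm{\x-\xo}^2-d^2\le\tau-R^2/\alpha .
\end{equation*}
In particular $\norm{\x-\xo}<\rr-d$, so $\x\in\ball$. The source condition and \eqref{eq:taylor} now give
\begin{align*}
  \norm{\x-\xd}^2
  &=\norm{\x-\xo}^2-d^2+2\langle\omega,A(\x-\xd)\rangle\\
  &\le\tau-R^2/\alpha+2\norm{\omega}\left(R+\delta+\ve+\tfrac{L_1}{2}\norm{\x-\xd}^2\right).
\end{align*}
Since $2\norm{\omega}R-R^2/\alpha\le\alpha\norm{\omega}^2$, this proves \eqref{eq:error}.
\end{proof}

It remains to find surrogates of the required form.

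\section{Construction of neural functions, functionals and operators}\label{sec:neural}
We fix a continuous \emph{activation function} $\sigma:\R\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Every sigmoid function in the sense of \cite{SVY} is of this kind.

\subsection{Approximation of functions and functionals}
The next lemma treats functions and functionals together, and it allows values in any normed space.

\begin{lemma}[Approximation from samples]\label{le:samples}
Let $\K\neq\emptyset$ be a compact metric space, and let $V\subseteq C(\K)$ be a linear space that contains the constants and separates points. Let $G$ be a continuous map from $\K$ into a normed space, and let $\ve>0$. Then there are $x_1,\dots,x_N\in\K$ and $b_1,\dots,b_N\in\operatorname{span}\{\sigma\circ v:v\in V\}$ such that
\begin{equation*}
  \Big\|G(x)-\sum_{i=1}^N b_i(x)\,G(x_i)\Big\|\le\ve\qquad\text{for all }x\in\K .
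\end{equation*}
\end{lemma}
\begin{proof}
\emph{Gaussian weights.} Call a pair $(x,z)\in\K\times\K$ \emph{bad} if $\norm{G(x)-G(z)}\ge\ve/3$. The bad pairs form a compact set, which is covered by the open sets $\{(x,z):|v(x)-v(z)|>2\}$, $v\in V$. Hence there is a map $P:\K\to\R^q$ with components in $V$ such that $|Px-Pz|>2$ for all bad pairs. By compactness again, we can choose $x_1,\dots,x_N$ so that every $x\in\K$ has $|Px-Px_j|<1$ for some $j$. For $\lambda>0$ define
\begin{equation}\label{eq:weights}
  p_i(x):=\frac{\exp(-\lambda|Px-Px_i|^2)}{\sum_{j=1}^N\exp(-\lambda|Px-Px_j|^2)} .
\end{equation}
These weights are positive and add up to $1$. If $(x,x_i)$ is bad, then $p_i(x)\le e^{-4\lambda}/e^{-\lambda}$. Therefore
\begin{equation*}
  \Big\|G(x)-\sum_{i=1}^N p_i(x)\,G(x_i)\Big\|
  \le\sum_{i=1}^N p_i(x)\norm{G(x)-G(x_i)}
  \le\frac\ve3+2Ne^{-3\lambda}\max_\K\norm{G}.
\end{equation*}
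Fix $\lambda$ so that the right-hand side is at most $2\ve/3$. It now suffices to approximate each $p_i$ uniformly by linear combinations of the functions $\sigma\circ v$.

\emph{Geometric series.} The factor $\exp(-\lambda|Px|^2)$ cancels in \eqref{eq:weights}, and the remaining exponents are affine in $Px$. Thus $p_i=e^{u_i}/S$ with $u_1,\dots,u_N\in V$ and $S=\sum_j e^{u_j}$. After subtracting one large constant from all $u_j$, we have $0<\min_\K S\le S\le1$, and so
\begin{equation*}
  p_i=\sum_{k=0}^\infty e^{u_i}(1-S)^k\qquad\text{uniformly on }\K .
\end{equation*}
Multiplied out, each term is a linear combination of functions $e^v$ with $v\in V$. It therefore suffices to approximate one such function.

\emph{Staircase.} Let $\gamma>0$, and choose an integer $M$ with $e^v\le M\gamma$ on $\K$. With $H:=\mathbf 1_{[0,\infty)}$, the function
\begin{equation*}
  \gamma\lfloor e^v/\gamma\rfloor=\gamma\sum_{k=1}^M H\big(v-\log(k\gamma)\big)
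\end{equation*}
is within $\gamma$ of $e^v$. Choose $\mu>0$ so that $|\sigma(\mu t)-H(t)|\le1/M$ for $|t|\ge1/(2M)$. The thresholds $\log(k\gamma)$ are at least $1/M$ apart, so for each $x$ at most one of them is closer than $1/(2M)$ to $v(x)$. Replacing $H$ by $\sigma(\mu\,\cdot)$ thus changes at most one summand by up to $1$, and the others by at most $1/M$ each. Hence
\begin{equation*}
  \Big|e^v-\gamma\sum_{k=1}^M\sigma\big(\mu v-\mu\log(k\gamma)\big)\Big|\le3\gamma\qquad\text{on }\K .
\end{equation*}
The arguments of $\sigma$ belong to $V$, and $\gamma$ was arbitrary.
\end{proof}

\subsection{Approximation of operators}
\begin{definition}[Neural operator]
As in \cite{CheChe95,Lu21,SVY}, a \emph{neural operator} is a map $F_\n:C_b(\Omega_\X)\to L^2(\Omega_\Y)$ of the form
\begin{equation}\label{eq:deeponet}
  F_\n[\x](\vec t\,)=\sum_{j=1}^J\sum_{k=1}^K\alpha_{j,k}\,
  \sigma\Big(\sum_{l=1}^L w_{j,k,l}\,\x(\vec s_l)+\theta_{j,k}\Big)\,
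  \sigma(\vec w_j^{\,T}\vec t+\zeta_j)
\end{equation}
with sampling points $\vec s_l\in\Omega_\X$. The index $\n$ counts the coefficients, none of which depends on $\x$.
\end{definition}

Two applications of Lemma~\ref{le:samples} give the theorem of Chen and Chen in the form needed here.

\begin{corollary}[Approximation of operators]\label{co:operator}
Let $\K\neq\emptyset$ be compact in $C_b(\Omega_\X)$, and let $F:\K\to L^2(\Omega_\Y)$ be continuous. For every $\ve>0$ there is a neural operator with $\norm{F[\x]-F_\n[\x]}_{L^2}\le\ve$ for all $\x\in\K$.
\end{corollary}
\begin{proof}
Let $V$ be spanned by the constants and the evaluations $\x\mapsto\x(\vec s\,)$, $\vec s\in\Omega_\X$. Lemma~\ref{le:samples} gives a sum $\sum_i b_i(\x)F[\x_i]$ that is within $\ve/2$ of $F[\x]$ on $\K$.

Next apply the lemma to real functions on $\overline{\Omega_\Y}$, with $V$ the affine functions. It shows that the span of the functions $\sigma(\vec w^{\,T}\vec t+\zeta)$ is dense in $C(\overline{\Omega_\Y})$, and hence in $L^2(\Omega_\Y)$. As the $b_i$ are bounded, we can replace each $F[\x_i]$ by an element $g_i$ of this span at a total cost of at most $\ve/2$. Multiplying out $\sum_i b_i(\x)g_i(\vec t\,)$ gives \eqref{eq:deeponet}, where the $\vec s_l$ are all the points that occur and unused weights are zero.
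\end{proof}

\section{Regularization in Sobolev spaces}\label{sec:sobolev}
Like \cite{SVY}, we use the compact Sobolev embedding: \emph{if the bounded domain $\Omega_\X$ has the cone property and $s>m/2$, then $H^s(\Omega_\X)$ embeds compactly into $C_b(\Omega_\X)$.} For integer $s$ this is \cite[Theorem 6.2]{Ada75}. For fractional $s$ it is standard on Lipschitz domains, and $\Omega_\X$ is a finite union of these \cite[Chapter IV]{Ada75}.

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 6.4]{SVY}}]\label{th:sobolev}
Let $\Omega_\X$ have the cone property, let $\X=H^s(\Omega_\X)$ with $s>m/2$, and let the assumptions of Section~\ref{sec:assump} hold. Suppose further that
\begin{itemize}
  \item $\D$ is bounded and weakly closed in $\X$, and
  \item $F:\D\to L^2(\Omega_\Y)$ is continuous for the supremum norm on $\D$.
\end{itemize}
Then for every $\ve>0$ there is a neural operator $F_\n$ with
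\begin{equation}\label{eq:uniform}
  \sup_{\x\in\ball}\norm{F[\x]-F_\n[\x]}_{L^2}\le\ve .
\end{equation}
For any such operator, let $\x_\n^{\alpha\delta\eta}$ be an approximate minimizer of \eqref{eq:tik} over $\D$ with tolerance $\eta$. If $\alpha\sim\delta$, $\eta\sim\alpha^2$ and $\ve\sim\delta$, then
\begin{equation*}
  \norm{\x_\n^{\alpha\delta\eta}-\xd}_{H^s}=\mathcal{O}(\sqrt\delta).
\end{equation*}
\end{theorem}
\begin{proof}
Every sequence in $\D$ has a subsequence that converges weakly in $\X$ to an element of $\D$. By the compact embedding, it converges uniformly. So $\D$ is compact in $C_b(\Omega_\X)$, and Corollary~\ref{co:operator} gives \eqref{eq:uniform}, even on all of $\D$.

Now take $\K=\D$ and $\z=\xd$ in Lemma~\ref{le:rate}. Then $h=0$ and $\tau=\mathcal{O}(\delta)$. The lemma therefore applies for small $\delta$, and the right-hand side of \eqref{eq:error} is $\mathcal{O}(\delta)$.
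\end{proof}

\begin{remark}
In \cite{SVY} it is also assumed that $F$ is weakly sequentially closed and that $\xd$ is an $\xo$-minimum-norm solution. The proof above does not refer to these assumptions.
\end{remark}

\section{Regularization in $L^2$}\label{sec:l2}
Elements of $\X=L^2(\Omega_\X)$ have no point values, so \cite{SVY} works with mollified functions. Let $\phi(\vec s\,)=c\exp(1/(|\vec s\,|^2-1))$ for $|\vec s\,|<1$ and $\phi=0$ elsewhere, with $\int\phi=1$. Put $\phi_\xi:=\xi^{-m}\phi(\cdot/\xi)$. Extending functions by zero, we define
\begin{equation*}
  M_\xi\x:=(\phi_\xi*\x)|_{\Omega_\X},\qquad
  \X_\xi:=M_\xi(\X),\qquad
  \rho(\xi):=L_0\norm{M_\xi\xd-\xd}_{L^2}.
\end{equation*}
Since $\rho(\xi)\to0$ as $\xi\to0$, there is $\xi^\dagger>0$ with $M_\xi\xd\in\ball$ for $0<\xi\le\xi^\dagger$.

\begin{theorem}[$F$ on $L^2$]\label{th:l2}
Let $\X=L^2(\Omega_\X)$, let the assumptions of Section~\ref{sec:assump} hold, and let $F$ be continuous. For $0<\xi\le\xi^\dagger$, let $\K_\xi\subseteq\D$ be compact in $C_b(\Omega_\X)$ and contain $M_\xi\xd$. Then for every such $\xi$ and every $\ve>0$ there is a neural operator $F_\n$ with
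\begin{equation}\label{eq:l2apx}
  \sup_{\x\in\K_\xi}\norm{F[\x]-F_\n[\x]}_{L^2}\le\ve
  \quad\text{and}\quad
  \norm{F[\xd]-F_\n[M_\xi\xd]}_{L^2}\le\ve+\rho(\xi).
\end{equation}
Let $\x_{\xi\n}^{\alpha\delta\eta}$ be an approximate minimizer of \eqref{eq:tik} over $\K_\xi$ with tolerance $\eta$. If $\alpha\sim\delta$, $\eta\sim\delta^2$, $\ve\sim\delta$ and $\rho(\xi)\le\delta$, then
\begin{equation*}
  \norm{\x_{\xi\n}^{\alpha\delta\eta}-\xd}_{L^2}=\mathcal{O}(\sqrt\delta),
\end{equation*}
with a constant that does not depend on the sets $\K_\xi$.
\end{theorem}
\begin{proof}
Uniform convergence on $\Omega_\X$ implies convergence in $L^2$, so $F$ is continuous on $\K_\xi$ for the supremum norm. Corollary~\ref{co:operator} gives the first bound in \eqref{eq:l2apx}, and the second follows from it and \eqref{eq:taylor}. Take $\K=\K_\xi$ and $\z=M_\xi\xd$ in Lemma~\ref{le:rate}. Then $h\le\delta/L_0$ and $\tau=\mathcal{O}(\delta)$, so \eqref{eq:error} gives the rate.
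\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 7.6]{SVY} state that $M_\xi(\D)$ lies in $\D$ and is compact in $C(\overline{\Omega_\X})$. Under them we may therefore take $\K_\xi=M_\xi(\D)$.

They also state that $\D$ is weakly closed. Since $M_\xi:L^2(\Omega_\X)\to C(\overline{\Omega_\X})$ is a compact operator by the Arzel\`a--Ascoli theorem, it maps closed balls, which are weakly compact, onto compact sets. So we may also take
\begin{equation*}
  \K_\xi=\D\cap\{M_\xi\z:\norm{\z}_{L^2}\le B\}\qquad\text{for any }B\ge\norm{\xd}_{L^2}.
\end{equation*}
As $B\to\infty$, these sets exhaust $\D\cap\X_\xi$.
\end{remark}

In \cite[Theorem 7.6]{SVY} the minimization extends over all of $\X_\xi$, and at the beginning of that section over $\D\cap\X_\xi$. With either set the rate can fail, whichever neural operators are chosen, because point values can be prescribed at arbitrarily small cost in $L^2$. The following example shows this. It is not used in the proofs above.

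\begin{example}[Minimization over $\X_\xi$]
Let $\Omega_\X=\Omega_\Y=(0,1)$, and let $F$ be the identity on $\D=\{\x:\norm{\x}_{L^2}\le4\}$. Take $\xd\equiv1$, $\xo\equiv0$, $\omega\equiv-1$, $\rr=3$ and $L_1=1/2$. The operator $M_\xi$ does not increase the $L^2$ norm, and $M_\xi(\D)$ is compact by the preceding remark. So all hypotheses of \cite[Theorem 7.6]{SVY} hold. Let $0<\xi<1/2$.
\begin{enumerate}
\item \emph{For each $a\in[0,1]$, some uniformly bounded sequence $g_j^a\in\X_\xi$ converges pointwise on $[0,1]$ to $\mathbf 1_{\{a\}}$.}

As $\phi$ is even, $|\phi^{(j)}|$ attains its maximum $m_j$ at some $t_j\in[0,1)$. As $\phi$ is not analytic on $\R$, we have $(m_j/j!)^{1/j}\to\infty$ along a subsequence, to which we pass. On each compact subset of $(-1,1)$, however, Cauchy's estimates give $|\phi^{(j)}|\le C^{j+1}j!$. Hence the functions $\psi_j:=\phi^{(j)}/\phi^{(j)}(t_j)$ are bounded by $1$ and tend to $0$ locally uniformly in $(-1,1)$. Since $\psi_j(t_j)=1$, this forces $t_j\to1$.

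It follows that $\psi_j(t_j+u)\to0$ for every $u\ne0$. Indeed, for $-2<u<0$ the argument converges to a point of $(-1,1)$, and otherwise it eventually lies outside $(-1,1)$. Thus $t\mapsto\psi_j(t_j+(t-a)/\xi)$ converges pointwise to $\mathbf 1_{\{a\}}$.

By reflection we may assume $a\ge1/2$. Then $a_j:=a-\xi t_j\in(0,1)$ for large $j$. The function just constructed is a multiple of $\phi_\xi^{(j)}(\cdot-a_j)$, which is the uniform limit of $M_\xi\big(\phi_\kappa^{(j)}(\cdot-a_j)\big)$ as $\kappa\to0$. It is therefore within $1/j$ of some $g_j^a\in\X_\xi$ in the supremum norm.

\item \emph{Approximate minimizers converge to $\xo$ instead of $\xd$.}

Let $F_\n$ be any neural operator, and let $s_1,\dots,s_L$ be its distinct sampling points. Let $\x$ be an approximate minimizer over $\X_\xi$ or over $\D\cap\X_\xi$, and put $\x_j:=\sum_l\x(s_l)g_j^{s_l}\in\X_\xi$. Then $\x_j(s_l)\to\x(s_l)$ for each $l$, and $\norm{\x_j}_{L^2}\to0$ by dominated convergence. So $\x_j\in\D$ for large $j$, and
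\begin{equation*}
  \Tik[\x]-\eta\le\lim_{j\to\infty}\Tik[\x_j]=\Tik[\x]-\alpha\norm{\x}_{L^2}^2 .
\end{equation*}
Thus $\norm{\x}_{L^2}^2\le\eta/\alpha$. For $\alpha\sim\delta$ and $\eta\sim\delta^2$ we get $\norm{\x-\xd}_{L^2}\to1$ as $\delta\to0$.
\end{enumerate}
\end{example}

\section*{Conclusion}
The convergence rate of \cite{SVY} follows from two elementary lemmas. One is the classical error estimate for the Tikhonov functional. The other converts a Gaussian average of finitely many samples into a network with one hidden layer. The choice of function space enters only through the compactness of the admissible set in the supremum norm. In Sobolev spaces this comes from the embedding theorem, while in $L^2$ the admissible set has to be restricted. As in \cite{SVY}, the size of the network is determined only implicitly by the required accuracy.

\end{document}
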